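# The Step Sizes at Which an Average of Equilibrium Steps Ceases to Determine the Common Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the step sizes in the averaged shrinking projection method of Jitpeera and Kumam can be increased when the weights and steps are constant. We first find the exact region in which that method always converges. We then find a larger region, also exact, in which the averaged mapping determines the solution set of a system of generalized mixed equilibrium problems. Outside it, two systems can have the same averaged mapping and disjoint solution sets, so no algorithm using only this mapping and the constraint set can solve both. Inside it, boundary included, a damped Halpern iteration converges strongly to the nearest solution whenever the resolvents are proximal mappings. Finally, for two or more variational inequalities on one set, with $\beta$-inverse-strongly monotone mappings and common step $\lambda$, the two limits are exactly $\lambda\le2\beta$ and $\lambda\le4\beta$.

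## 1. Introduction

Throughout, $E$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_E$ is the metric projection. A mapping $A:E\to H$ is *$\beta$-inverse-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2\qquad(x,y\in E).$$
For $k\in[0,1)$, a mapping $S:E\to E$ is *$k$-strictly pseudocontractive* if $I-S$ is $(1-k)/2$-inverse-strongly monotone. Equivalently, $S_k=kI+(1-k)S$ is nonexpansive.

Let $m\ge1$. For $i=1,\dots,m$, consider the generalized mixed equilibrium problem of finding $x\in E$ with
$$F_i(x,y)+\varphi_i(y)-\varphi_i(x)+\langle A_ix,y-x\rangle\ge0\qquad(y\in E).\tag{1.1}$$
Here $A_i$ is $\beta_i$-inverse-strongly monotone, and $F_i,\varphi_i$ satisfy the usual assumptions recalled in Section 2. When $F_i=0$ and $\varphi_i=0$, this is a variational inequality. For $\lambda_i>0$, let $J_i$ be the resolvent of $(F_i,\varphi_i)$ with parameter $\lambda_i$, and put
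$$T_0=S_k,\qquad T_i=J_i(I-\lambda_iA_i),\qquad T=\sum_i\alpha_iT_i.$$
The weights $\alpha_i$ are positive and sum to one. We allow $S$ to be absent, in which case the index $0$ is omitted everywhere.

The parameters $k,\alpha_i,\lambda_i,\beta_i$ are fixed. A *problem* is any choice of the remaining data for which the common solution set $\Theta=\bigcap_i\operatorname{Fix}(T_i)$ is nonempty. We write
$$\kappa_0=2,\qquad \kappa_i=\lambda_i/\beta_i\quad(i\ge1),\qquad c_i=1-\kappa_i/4.$$

In 2008, Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method. In 2011, Jitpeera and Kumam [1] applied it to the average $T$:
$$E_1=E,\qquad x_n=P_{E_n}x_0,\qquad E_{n+1}=\{w\in E_n:\|Tx_n-w\|\le\|x_n-w\|\}.\tag{1.2}$$
They obtained $x_n\to P_\Theta x_0$ when every $\kappa_i\le2$, and they also allowed varying parameters. Their proof rests on Bruck's identity $\operatorname{Fix}(T)=\bigcap_i\operatorname{Fix}(T_i)$ for nonexpansive mappings [3].

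Longer steps can be handled by the calculus of averaged mappings of Ogura and Yamada [4] and Combettes and Yamada [5], whose composition constant was shown to be tight by Huang, Ryu and Yin [6]. In 2015, Abbas and Attouch [7] studied a single step with $\kappa<4$ in continuous time. Discrete results for this range appear in Giselsson [8] and in Bartz, Dao and Phan [9]. By Proposition 2.4 and Corollary 4.4 of [9], the mapping $(1-\gamma)I+\gamma T$ is averaged if
$$\kappa_i<4\ \text{ for all }i,\qquad \gamma\sum_i\frac{2\alpha_i}{4-\kappa_i}<1.\tag{1.3}$$
This is the widest earlier condition for such averages that we know. It does not say whether a different algorithm could use still longer steps.

In this paper we address that question. A *$T$-based algorithm* is any rule that assigns a sequence to $(H,E,T,x_0)$. It may know $E$ and $T$ completely, but it does not see the individual $T_i$. The method (1.2) is one example, as are the Mann, Halpern and hybrid iterations of $T$.

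Call a step *proximal* if $J_i=\operatorname{prox}_{\Phi_i}$ for a proper lower semicontinuous convex function $\Phi_i$ with domain in $E$. This covers $F_i=0$, and also $F_i(x,y)=f_i(y)-f_i(x)$ with $f_i$ continuous and convex. A problem is proximal if all its steps are. Our results involve two conditions.

**(H1)** All $c_i$ are positive, and $\sum_i\alpha_i/c_i\le2$.

**(H2)** Either all $c_i$ are nonnegative, or exactly one is negative, the others are positive, and $\sum_i\alpha_i/c_i\le0$.

We prove the following.

1. The method (1.2) solves every problem if and only if (H1) holds (Theorem 3.1).
2. The pair $(E,T)$ always determines $\Theta$ if and only if (H2) holds. This is also exactly when some $T$-based algorithm solves every proximal problem (Theorems 3.2 and 3.4).
3. If two of the $\kappa_i$ exceed $4$, every $T$-based algorithm fails already for variational inequalities on a tetrahedron, whatever the weights (Theorem 4.1).

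For instance, take five equal weights, with $S$ present and three steps at the limit $\kappa_i=2$ of [1]. For the remaining step, (H1) reads $\kappa\le2$ and (H2) reads $\kappa\le9/2$.

## 2. Preliminaries

We impose the assumptions of [1] on each pair $(F,\varphi)$. The bifunction $F:E\times E\to\mathbb R$ vanishes on the diagonal and satisfies $F(x,y)+F(y,x)\le0$. It is weakly upper semicontinuous in $x$, and convex and lower semicontinuous in $y$. The function $\varphi$ is proper, convex and lower semicontinuous. Finally, for each $x\in H$ and $r>0$ there is $y\in E$ such that
$$F(z,y)+\varphi(y)+r^{-1}\langle y-z,z-x\rangle<\varphi(z)$$
for all $z\in E$ outside a bounded set. Our examples have $\varphi=0$ and $F(x,y)=f(y)-f(x)$ with $f$ convex and Lipschitz, so they satisfy these assumptions.

**Lemma 2.1** (see [1, Lemma 2.9]). *For $x\in H$ and $r>0$, exactly one $z=J^rx\in E$ satisfies*
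$$F(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0\qquad(y\in E).$$
*The resolvent $J^r$ is firmly nonexpansive.*

Thus $\operatorname{Fix}(T_i)$ is the solution set of (1.1) for every step size. We regard $T_0$ as the proximal step with $J_0=P_E$, $A_0=I-S$, $\lambda_0=1-k$ and $\beta_0=(1-k)/2$. All the $T_i$ are Lipschitz.

**Lemma 2.2.** *For $x,x'\in E$, put $X=x-x'$, $Y=T_ix-T_ix'$, $d=X-Y$ and $G=\lambda_i(A_ix-A_ix')$. Then*
$$\langle d,X\rangle-c_i\|d\|^2=\langle d-G,Y\rangle+\Big(\langle G,X\rangle-\frac{\|G\|^2}{\kappa_i}\Big)+\frac1{\kappa_i}\Big\|G-\frac{\kappa_i}2d\Big\|^2,\tag{2.1}$$
*and the three terms on the right are nonnegative. Moreover, $\operatorname{Fix}(T_i)$ is closed and convex, and it contains $x$ whenever $x_n\rightharpoonup x$ and $x_n-T_ix_n\to0$.*

*Proof.* Expansion gives (2.1). The first term is nonnegative by Lemma 2.1, and the second by inverse-strong monotonicity.

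Choose $s>0$ with $s\kappa_i\le2$. The mapping $T'=J^{s\lambda_i}(I-s\lambda_iA_i)$ is nonexpansive and has the same fixed points as $T_i$. Hence this set is closed and convex.

Put $y_n=T_ix_n$ and $\nu_n=x_n-\lambda_iA_ix_n-y_n$. The definition of the resolvent gives $y_n=J^{s\lambda_i}(y_n+s\nu_n)$, so
$$\|y_n-T'y_n\|\le s\|\nu_n+\lambda_iA_iy_n\|\to0.$$
Since $y_n\rightharpoonup x$, the demiclosedness principle for nonexpansive mappings [1, Lemma 2.4] gives $T'x=x$. ∎

**Lemma 2.3.** *Condition (H1) holds if and only if*
$$\Big(\sum_i\alpha_iv_i\Big)^2\le2\sum_i\alpha_ic_iv_i^2\quad\text{for all real }v_i.\tag{2.2}$$
*Condition (H2) holds if and only if*
$$\sum_i\alpha_ic_iv_i^2\ge0\quad\text{whenever}\quad\sum_i\alpha_iv_i=0.\tag{2.3}$$
*Both inequalities extend to vectors in $H$.*

*Proof.* Cauchy–Schwarz gives (2.2) from (H1). For the converse, test the coordinate vectors and then $v_i=1/c_i$.

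Inequality (2.3) is clear if all $c_i\ge0$ or if there is only one index. Otherwise let $c_l<0$. If another $c_j\le0$, a vector supported on $\{l,j\}$ violates (2.3). If all other $c_j$ are positive, put $\sigma=\sum_{j\ne l}\alpha_j/c_j$. For fixed $v_l$, the constrained minimum of the form is $(\alpha_lc_l+\alpha_l^2/\sigma)v_l^2$. Its coefficient is nonnegative exactly when $\sigma+\alpha_l/c_l\le0$.

The vector versions follow by taking orthonormal coordinates. ∎

The next lemma extends Bruck's identity quantitatively, including the case where the form in (2.3) is degenerate.

**Lemma 2.4.** *Under (H2), there is a constant $C$ such that*
$$\max_i\|x-T_ix\|^4\le C\|x-p\|^3\|x-Tx\|\qquad(x\in E,\ p\in\Theta).$$

*Proof.* Use (2.1) with $x'=p$, and write $\rho=\|X\|$ and $\Delta=\|x-Tx\|$. The quantities $d_i$, $G_i$ and $\Delta$ are $O(\rho)$. Applying (2.3) to $d_i-(x-Tx)$ gives
$$\sum_i\alpha_ic_i\|d_i\|^2\ge-C\rho\Delta.$$
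Also $\sum_i\alpha_i\langle d_i,X\rangle\le\rho\Delta$. Summing (2.1) therefore shows that each term on its right side is $O(\rho\Delta)$, and that
$$\sum_i\alpha_ic_i\|d_i\|^2=O(\rho\Delta).\tag{2.4}$$
In particular,
$$\langle d_i,X\rangle=c_i\|d_i\|^2+O(\rho\Delta),\qquad G_i=\frac{\kappa_i}2d_i+O(\sqrt{\rho\Delta}).$$
Substituting the second relation into the middle term of (2.1) gives
$$\langle d_i,X\rangle=\tfrac12\|d_i\|^2+O(\rho^{3/2}\Delta^{1/2}).$$
This proves the estimate for indices with $c_i\ne1/2$. For the remaining indices it then follows from (2.4). ∎

The following construction makes all the steps nearly extremal at once, using a single constraint set. Put $e=(1,0,0)$, $\ell_0=1-k$, and $\ell_i=1$ for $i\ge1$.

**Lemma 2.5.** *Suppose that the real numbers $\hat v_i=v_i/\ell_i$ are distinct and nonzero, that $c_iv_i^2<a_i<v_i^2$, and that $b\ge0$. For all small $\varepsilon>0$, there is a problem on a polyhedral cone $E\subset\mathbb R^3$ containing $e$, with $F_i=0$, $\varphi_i=0$, $\Theta=\{0\}$ and*
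$$T_ie=y_i:=\big(1-\varepsilon^2a_i,\ \varepsilon v_i,\ \varepsilon^2\ell_i(\hat v_i^2-b)\big).$$
*The mappings $A_1,\dots,A_m$ are gradients of convex quadratics, and $S$ is linear. They satisfy their defining inequalities on all of $\mathbb R^3$.*

*Proof.* Let $E$ be the cone generated by $e$ and the points $g_i=e+(y_i-e)/\ell_i$. Define $\nu_i$ by
$$\langle\nu_i,u\rangle=\frac{\hat v_i^2+b}{1-\varepsilon^2a_i/\ell_i}\,u_1-\frac{2\hat v_i}{\varepsilon}u_2+\frac{u_3}{\varepsilon^2}.$$
This functional vanishes at $g_i$. Its values at $g_j$ and $e$ tend to $(\hat v_j-\hat v_i)^2$ and $\hat v_i^2+b$. For small $\varepsilon$, it is therefore positive at every generator other than $g_i$.

Fix $i\ge1$, so that $g_i=y_i$. Put $w=y_i/\|y_i\|$ and $q=\langle e,w\rangle$. Then
$$\|y_i\|=1+\varepsilon^2(v_i^2/2-a_i)+O(\varepsilon^4),\qquad q=1-\varepsilon^2v_i^2/2+O(\varepsilon^4),$$
and hence
$$\vartheta:=\frac{\|y_i\|-q}{1-q}\longrightarrow2\Big(1-\frac{a_i}{v_i^2}\Big)\in(0,\kappa_i/2).$$
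Let $L$ be $2\vartheta$ times the orthogonal projection onto $\mathbb R(e-w)$. Define
$$\lambda_iA_ix=Lx+M\nu_i.$$
Since $0\le L\le\kappa_iI$, the mapping $A_i$ is $\beta_i$-inverse-strongly monotone.

We have $Le=\vartheta(e-w)$, so $e-Le-y_i-M\nu_i$ is orthogonal to $y_i$. For large $M$, it has nonpositive inner product with every generator. Thus $T_ie=y_i$.

The origin solves this variational inequality. Any solution $x$ satisfies $\langle Lx,x\rangle+M\langle\nu_i,x\rangle\le0$. It therefore lies on the ray through $w$ and is orthogonal to $e-w$, which forces $x=0$.

It remains to define $S$, if it is present. Since $a_0>v_0^2/2$, we have $\|y_0\|<1$. Choose $t>1$ such that $e'=ke+t(y_0-ke)$ is a unit vector, and put
$$u=\frac{e-ke'}{1-k\langle e,e'\rangle},\qquad Sx=\langle u,x\rangle g_0.$$
The vectors $e'$, $u$ and all the generators tend to $e$, so $S(E)\subset E$ for small $\varepsilon$. Moreover, $S_ke=y_0$ and
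$$S_k=(1-1/t)kI+U/t,\qquad U=kI+(e'-ke)u^{\mathsf T}.$$
Here $Ue=e'$ and $U^{\mathsf T}e'=e$. Hence $U$ maps $e^\perp$ into $e'^\perp$, and the norm of this restriction tends to $k<1$. Thus $\|U\|=1$ for small $\varepsilon$, and $S_k$ is nonexpansive. ∎

## 3. Main Results

We begin with the method of [1]. The sufficiency in the first theorem is a routine consequence of the calculus in [9]. The point is its necessity.

**Theorem 3.1.** *The method (1.2) is well defined and converges strongly to $P_\Theta x_0$, for every problem and every $x_0$, if and only if (H1) holds. If (H1) fails, the first cut can remove the only solution of a problem in $\mathbb R^3$ with all $F_i=0$ and $\varphi_i=0$.*

*Proof.* Assume (H1). By (2.1) and (2.2), $\|Tx-p\|\le\|x-p\|$ for $p\in\Theta$, so $\Theta\subset E_n$. For $l>n$,
$$\|x_l-x_n\|^2\le\|x_l-x_0\|^2-\|x_n-x_0\|^2,\qquad\|x_n-x_0\|\le\|P_\Theta x_0-x_0\|.$$
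Thus $(x_n)$ converges. Since $\|x_n-Tx_n\|\le2\|x_n-x_{n+1}\|$, Lemma 2.4 places the limit in $\Theta$. The distance bound identifies it as $P_\Theta x_0$.

If (H1) fails, choose $v$ violating (2.2). After a perturbation, the $\hat v_i$ are distinct and nonzero. Apply Lemma 2.5 with $b=0$ and $a_i$ slightly larger than $c_iv_i^2$. Then
$$\|Te\|^2=1+\varepsilon^2\Big[\Big(\sum_i\alpha_iv_i\Big)^2-2\sum_i\alpha_ia_i\Big]+O(\varepsilon^4)>1.$$
For $x_0=e$, the closed set $E_2$ excludes the only solution $0$. ∎

We next give an algorithm for the larger region. Let $\mathcal P$ be the set of proximal steps with $\kappa_i>2$, and put
$$\theta_i=\frac{\kappa_i}2\quad(i\in\mathcal P),\qquad\theta_i=\frac2{4-\kappa_i}\quad(i\notin\mathcal P).$$

**Theorem 3.2.** *Assume (H2), and assume that every step with $\kappa_i\ge4$ is proximal. Let $\gamma\in(0,1]$ satisfy*
$$\tau:=\gamma\sum_i\alpha_i\theta_i<1.$$
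*Let $\varepsilon_n\in(0,1)$, $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$. For any $x_0\in H$ and $x_1\in E$, the sequence*
$$x_{n+1}=P_E\big(\varepsilon_nx_0+(1-\varepsilon_n)((1-\gamma)x_n+\gamma Tx_n)\big)\tag{3.1}$$
*converges strongly to $P_\Theta x_0$.*

The anchoring is Halpern's [10]. The damped mapping need not be quasi-nonexpansive, so we attach to each long step a running average of its outputs. The gap terms below are in the spirit of Fukushima [11]. The idea of exploiting convexity across successive iterations comes from Zames–Falb multipliers [12, 13].

*Proof.* Put $p=P_\Theta x_0$, $a_i=\gamma\alpha_i$ and $s_i=\tau/\theta_i$. A *state* is $\xi=(x,(z^i)_{i\in\mathcal P})$, with $x\in E$ and $z^i\in\operatorname{dom}\Phi_i$. Write $y^i=T_ix$, and define the successor state $\xi^+$ by
$$x^+=(1-\gamma)x+\gamma Tx,\qquad z^{i+}=z^i+s_i(y^i-z^i).$$
For $i\in\mathcal P$, put
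$$\nu^i=x-\lambda_iA_ix-y^i\in\partial\Phi_i(y^i),\qquad v^i=z^i+(y^i-z^i)/\theta_i,$$
$$g^i=\Phi_i(z^i)-\Phi_i(y^i)+\langle\nu^i,y^i-z^i\rangle\ge0.$$
We use the quadratic form
$$Q(X,Z)=\|X\|^2+\frac1\tau\sum_{i\in\mathcal P}a_i(\theta_i-1)^2\|X-Z^i\|^2.$$
The proof has four steps. We omit the index $i$ in calculations involving only one index.

*Step 1. An inequality for two states.* For states $\xi,\xi'$, let $X,Y^i,Z^i,N^i,V^i$ be the differences of their respective $x,y^i,z^i,\nu^i,v^i$. Define $W$ by $X^+=(1-\tau)X+\tau W$, and put
$$e^i=(1-\theta_i)X+\theta_iW-Y^i.$$
Then $\sum_ia_ie^i=0$.

For $i\notin\mathcal P$ we have $1/\theta=2c$, so (2.1) gives $\|W-e/\theta\|=\|X-(X-Y)/\theta\|\le\|X\|$. Equivalently,
$$0\le\theta(\|X\|^2-\|W\|^2)+2\langle e,W\rangle-2c\|e\|^2.\tag{3.2}$$

For $i\in\mathcal P$, put $b=X-Z$, $f=W-V$ and $h=f-b$. The definitions give
$$e=b+\theta h,\qquad b^+=(1-\tau)b+\tau f.\tag{3.3}$$
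With $G$ as in Lemma 2.2, the vector $R=X-G/\theta$ satisfies $\|R\|\le\|X\|$ and $N=\theta(R-W)+e$. Since
$$2\langle R-W,W-f\rangle=\|R\|^2-\|W\|^2+\|f\|^2-\|R-W+f\|^2,$$
we obtain
$$2\langle N,V\rangle\le\theta(\|X\|^2-\|W\|^2)+2\langle e,W\rangle-\big(2\langle e,f\rangle-\theta\|f\|^2\big).\tag{3.4}$$
Expanding by (3.3), and using $2c=2-\theta$, gives
$$\begin{aligned}2\langle e,f\rangle-\theta\|f\|^2&=2c\|e\|^2+(\theta-1)^2\big(\|f\|^2-\|b\|^2+(\theta-1)\|h\|^2\big)\\&=2c\|e\|^2+(\theta-1)^2\Big(\frac{\|b^+\|^2-\|b\|^2}{\tau}+(\theta-\tau)\|h\|^2\Big).\end{aligned}$$

Add (3.2) and (3.4) with weights $a_i$. The terms $\langle e^i,W\rangle$ cancel, and $\sum_ia_ic_i\|e^i\|^2\ge0$ by (2.3). Also
$$\tau(\|X\|^2-\|W\|^2)=\|X\|^2-\|X^+\|^2-\tau(1-\tau)\|W-X\|^2.$$
Therefore
$$Q(\xi^+-\xi'^+)+2\sum_{i\in\mathcal P}a_i\langle N^i,V^i\rangle+D_0(\xi,\xi')\le Q(\xi-\xi'),\tag{3.5}$$
where
$$D_0(\xi,\xi')=\tau(1-\tau)\|W-X\|^2+\sum_{i\in\mathcal P}a_i(\theta_i-1)^2(\theta_i-\tau)\|h^i\|^2.$$

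*Step 2. A Lyapunov function.* First compare $\xi$ with the stationary state $\bar\xi$, all of whose entries equal $p$. By convexity,
$$\begin{aligned}\langle\nu,v-p\rangle&\ge\Phi(y)-\Phi(p)+(1-1/\theta)(\Phi(z)-\Phi(y)-g)\\&\ge\Phi(v)-\Phi(p)-(1-1/\theta)g.\end{aligned}$$
Since $\bar\nu\in\partial\Phi(p)$, this gives
$$\langle N,V\rangle\ge-(1-1/\theta)g.\tag{3.6}$$

Next compare $\xi^+$ with $\xi$. Now $N=\nu^+-\nu$ and
$$V=(y^+-y)/\theta+(1-1/\theta)s(y-z).$$
Let $\delta=\Phi(y)-\Phi(y^+)+\langle\nu^+,y^+-y\rangle\ge0$. Then $\langle N,y^+-y\rangle\ge\delta$, and
$$g^+-\delta=\Phi(z^+)-\Phi(y)+\langle\nu^+,y-z^+\rangle\le(1-s)\big(g+\langle N,y-z\rangle\big).$$
The number $q=(1-1/\theta)s/(1-s)$ lies in $(0,1/\theta)$, because $\theta s=\tau<1$. Consequently,
$$\langle N,V\rangle\ge q\big(g^+-(1-s)g\big).\tag{3.7}$$

Choose $\mu>0$ with $\mu q_is_i\ge1$ for all $i\in\mathcal P$, and define
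$$L(\xi)=Q(\xi-\bar\xi)+\mu\Big(Q(\xi^+-\xi)+2\sum_{i\in\mathcal P}a_iq_ig^i\Big).$$
Using (3.6) and (3.7) in the two corresponding instances of (3.5) yields
$$L(\xi^+)\le L(\xi)-D(\xi),\qquad D(\xi):=D_0(\xi,\bar\xi)+2\sum_{i\in\mathcal P}a_ig^i/\theta_i.\tag{3.8}$$

*Step 3. Estimates in terms of $D$.* Below, constants are independent of the state and of $n$. Put
$$\rho=\|x-p\|,\qquad r=\sum_i\|x-y^i\|+\sum_{i\in\mathcal P}\|x-z^i\|.$$
For the pair $(\xi,\bar\xi)$ we have $W-X=(\gamma/\tau)(Tx-x)$. Hence $\|x-Tx\|^2$, $\|h^i\|^2$ and $g^i$ are at most $CD$. By (3.3),
$$x-z^i=x-y^i+\theta_i(W-X-h^i).$$
Lemma 2.4 and Young's inequality now give, for every $\eta>0$,
$$r\le\eta\rho+C_\eta\sqrt D.\tag{3.9}$$
In particular, for some constant $C_0$,
$$\rho^2\le L\le C_0(\rho^2+D).\tag{3.10}$$
After increasing $C_\eta$, we also have
$$\langle x_0-p,x-p\rangle\le\eta(1+\rho^2)+C_\eta D.\tag{3.11}$$
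Otherwise, states violating (3.11) with constants tending to infinity would have bounded $\rho$ and $D\to0$. By Lemmas 2.2 and 2.4, their first entries would have a weak cluster point $\tilde p\in\Theta$ with $\langle x_0-p,\tilde p-p\rangle\ge\eta$. This contradicts $p=P_\Theta x_0$.

*Step 4. The effect of anchoring.* Put $z_1^i=T_ix_1$, $z_{n+1}^i=z_n^{i+}$ and $\xi_n=(x_n,z_n)$. The states $\xi_{n+1}$ and $\xi_n^+$ differ only in their first entries. Their distance $u_n$ satisfies
$$u_n\le\varepsilon_n\|x_0-x_n^+\|\le C\varepsilon_n(1+\rho_n).$$

We claim that passing from $\xi_n^+$ to $\xi_{n+1}$ increases $L-\rho^2$ by at most $Cu_n(r_n+u_n)$. Its quadratic terms are squared norms of vectors that are Lipschitz in $x$ and are $O(r_n)$ at $\xi_n^+$, so they obey this bound. For the gap terms, the subgradient inequality gives
$$g(x',z)-g(x,z)\le\langle\nu'-\nu,y'-z\rangle,$$
which obeys the same bound. This proves the claim.

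Moreover,
$$\rho_{n+1}^2\le\|x_n^+-p\|^2+2\varepsilon_n\langle x_0-x_n^+,x_n^+-p\rangle+\varepsilon_n^2\|x_0-x_n^+\|^2.$$
Since $\|x_n^+-x_n\|\le\min\{r_n,C\rho_n\}$, it follows from (3.8) that
$$L_{n+1}\le L_n-D_n+\varepsilon_n\big[2\langle x_0-p,x_n-p\rangle-2\rho_n^2+C(1+\rho_n)r_n+C\varepsilon_n(1+\rho_n^2)\big].$$
Fix $\eta\in(0,1)$. By (3.9) and (3.11), the bracket is at most $\eta-\rho_n^2+C'_\eta D_n$ for large $n$. Since $\varepsilon_n\to0$, inequality (3.10) eventually gives
$$L_{n+1}\le(1-\varepsilon_n/C_0)L_n+\eta\varepsilon_n.$$
As $\sum_n\varepsilon_n=\infty$, we obtain $\limsup_nL_n\le C_0\eta$. Letting $\eta\to0$ proves $x_n\to p$. ∎

**Remark 3.3.** If all steps are proximal with $\kappa_i\ge2$, the bound $1$ on $\tau$ cannot be increased. Take $E=\mathbb R$, $J_i=I$, $A_i=I/\beta_i$, $S_k=-I$ and $x_0=0\ne x_1$. Then $x_{n+1}=(1-\varepsilon_n)(1-2\tau)x_n$, which diverges if $\tau>1$.

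For proximal steps with a common ratio $\kappa\in(2,4]$ and no $S$, Theorem 3.2 allows $\gamma<2/\kappa$. Condition (1.3) allows only $\gamma<2-\kappa/2$, a range that is empty at $\kappa=4$.

We now show that no $T$-based algorithm has a larger step-size region.

**Theorem 3.4.** *For fixed parameters, the following are equivalent.*

1. *Condition (H2) holds.*
2. *Every problem satisfies $\operatorname{Fix}(T)=\Theta$.*
3. *Any two problems with the same $E$ and $T$ have the same solution set.*
4. *Some $T$-based algorithm converges strongly to $P_\Theta x_0$ for every proximal problem and every $x_0$.*

*If (H2) fails, statement 2 fails already for variational inequalities on a polyhedral cone in $\mathbb R^3$. There are then also two proximal problems on $E=\mathbb R^3$ with the same $T$ and disjoint solution sets.*

*Proof.* Lemma 2.4 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem 3.2 gives $1\Rightarrow4$. It remains to construct the examples, which contradict statements 2–4 when (H2) fails.

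*Step 1. A false fixed point.* Choose $v$ with $\sum_i\alpha_iv_i=0$ and $\sum_i\alpha_ic_iv_i^2<0$. There are at least two indices, and all weights are positive. A perturbation within this hyperplane therefore makes the $\hat v_i$ distinct and nonzero.

There is $s\in(0,1)$ such that the numbers $a_i=(c_i+s(1-c_i))v_i^2$ satisfy $\sum_i\alpha_ia_i=0$. Take
$$b=\frac{\sum_i\alpha_i\ell_i\hat v_i^2}{\sum_i\alpha_i\ell_i}.$$
Lemma 2.5 gives a problem on a cone $K$ with $\Theta=\{0\}$ and $Te=\sum_i\alpha_iy_i=e$.

*Step 2. Two indistinguishable problems.* Keep $A_i$ and $S$, but now take $E=\mathbb R^3$ and
$$F_i(x,y)=f_i(y)-f_i(x),\qquad\lambda_if_i=M\operatorname{dist}(\cdot,K).$$
The resolvent $J_i$ agrees with $P_K$ at points within distance $M$ of $K$. For large $M$, we therefore still have $T_i0=0$ and $T_ie=y_i$. This is the first problem.

Put $d_i=e-y_i\ne0$, and define the second problem by
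$$f_i'(x)=f_i(x-d_i),\qquad A_i'x=A_ix-d_i/\lambda_i,\qquad S'x=Sx+d_0/(1-k).$$
The constants $\beta_i$ and $k$ are unchanged, and $T_i'x=T_ix+d_i$. Hence $e$ solves the second problem. Since $\sum_i\alpha_id_i=0$, we have $T'=T$. Since $d_i\ne0$, no point solves both problems. ∎

## 4. Convex Feasibility Problem

We finish with the problem of finding a common solution of variational inequalities on one set, as in [1, Theorem 4.2]. Thus $T_i=P_E(I-\lambda_iA_i)$ for $i\ge1$. The translation used above is unavailable, because all steps must project onto the same set. We replace it by a symmetry of a thin tetrahedron.

**Theorem 4.1.** *Let $m\ge2$ and $\kappa_1,\kappa_2>4$, with the other parameters arbitrary. For every $\eta\in(0,1)$, there are a tetrahedron $E\subset\mathbb R^3$, lying in the ball of radius $1+\eta$ about $0\in E$, and two systems of variational inequalities on $E$ such that:*

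1. *their mappings are piecewise affine, and $S=I$ if $S$ is present;*
2. *they have the same averaged mapping $T$;*
3. *their unique solutions are $p$ and $-p$, where $\|p\|>1-\eta$.*

Each iterate of any $T$-based algorithm therefore has error greater than $1-\eta$ on one of the two systems. Simply returning the origin has error at most $1+\eta$ for every problem on $E$.

*Proof.* Take $A_i=0$ for $i\ge3$. For $i=1,2$, put $w_i=\alpha_i/(\alpha_1+\alpha_2)$, and let $v_1=w_2$, $v_2=-w_1$. Then $w_1v_1+w_2v_2=0$. We shall choose a large $M$, then a small $\delta>0$, and then a small $\varepsilon>0$.

*Step 1. The construction.* Let $E$ consist of the points $(t,y,z)$ with
$$\varepsilon v_2(1+t)\le y\le\varepsilon v_1(1+t),\qquad\varepsilon v_2(1-t)\le z\le\varepsilon v_1(1-t).$$
On this tetrahedron, $|t|\le1$ and $|y|,|z|\le2\varepsilon$. The isometry $\sigma(t,y,z)=(-t,z,y)$ preserves $E$.

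Put $\mu=2\delta M/(1-3\delta)$. Let $\psi$ be the continuous odd function on $[-1+\delta,1-\delta]$ with slope $-\mu$ for $|t|<1-3\delta$ and slope $M$ elsewhere. It vanishes at both endpoints. Set $h(t)=t-\varepsilon^2\psi(t)$ on this interval, and extend $h$ continuously by constants. For small $\varepsilon$, the function $h$ is odd and nondecreasing, with $|h|\le1-\delta$.

Define
$$\chi(s)=\min\{2(s+1-\delta)_+,\ s+1\},\qquad\tau_i(t,y)=h(t)-\varepsilon v_iy,$$
$$Y(t,y)=\varepsilon\sum_{j=1}^2w_jv_j\chi(\tau_j(t,y)),$$
and
$$T_i(t,y,z)=\big(\tau_i,\ \varepsilon v_i\chi(\tau_i),\ Y(-t,z)\big),\qquad\tau_i=\tau_i(t,y).$$
We have $|\tau_i|\le1-\delta/2$ and $0\le\chi(\tau_i)\le1+\tau_i$. Also $Y=O(\varepsilon^3)$, because $\chi$ is Lipschitz and $\sum_jw_jv_j=0$. Hence $T_i(E)\subset E$.

Put
$$\zeta_i=T_i+(\tau_i+1-2\delta)_+\,\varepsilon v_i(-\varepsilon v_i,1,0).$$
The added vector is an outward normal to the facet $y=\varepsilon v_i(1+t)$. It is nonzero only when the value of $T_i$ lies on that facet. Therefore $T_i=P_E\zeta_i$, and we define $A_i=(I-\zeta_i)/\lambda_i$.

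*Step 2. Inverse-strong monotonicity.* Fix $i$, and write $v=v_i$ and $\theta=\kappa_i/2>2$. The mapping $A_i$ is $\beta_i$-inverse-strongly monotone exactly when $\zeta_i+(\theta-1)I$ is $\theta$-Lipschitz. This mapping is continuous and piecewise affine, so it suffices to show that its Jacobian $J$ has norm at most $\theta$ on each piece. Explicitly,
$$\zeta_i=\big(\tau_i-\varepsilon^2v^2(\tau_i+1-2\delta)_+,\ \ 2\varepsilon v(\tau_i+1-\delta)_+,\ \ Y(-t,z)\big).$$

If $|t|>1-\delta$, then $J=(\theta-1)I+O(\varepsilon)$, and the bound holds. Otherwise,
$$J=\begin{pmatrix}\theta-\varepsilon^2u+O(\varepsilon^4)&-\varepsilon v+O(\varepsilon^3)&0\\ \varepsilon g+O(\varepsilon^3)&\theta-1+O(\varepsilon^2)&0\\ \varepsilon g'+O(\varepsilon^3)&0&\theta-1+O(\varepsilon^2)\end{pmatrix}.$$
Here $u\in\{\psi',\psi'+v^2\}$, $g\in\{0,2v\}$ and $g'=-\sum_jw_jv_j\chi'(\tau_j(-t,z))$. These coefficients range over a finite set independent of $\varepsilon$, and $|g|,|g'|\le2$.

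For $\xi=(s,\varepsilon a,\varepsilon b)$, the form $\varepsilon^{-2}(\theta^2\|\xi\|^2-\|J\xi\|^2)$ equals
$$(2\theta-1)(a^2+b^2)+2(\theta v-(\theta-1)g)sa-2(\theta-1)g'sb+(2\theta u-g^2-g'^2)s^2,$$
up to an error $O(\varepsilon^2)(s^2+a^2+b^2)$. The displayed form is positive definite if
$$2\theta u>g^2+g'^2+\frac{(\theta v-(\theta-1)g)^2+(\theta-1)^2g'^2}{2\theta-1}.\tag{4.1}$$

For $1-3\delta<|t|<1-\delta$, we have $u\ge M$. Thus (4.1) holds once $M$ is large in terms of $\kappa_1,\kappa_2$ alone.

For $|t|<1-3\delta$ and small $\varepsilon$, all arguments of $\chi$ exceed $-1+2\delta$. Hence $u=v^2-\mu$, $g=2v$ and $g'=0$. Inequality (4.1) becomes
$$\mu<\frac{3(\theta-2)v^2}{2(2\theta-1)}.$$
Because $\theta>2$, this holds for both indices when $\delta$ is small. Taking $\varepsilon$ small now proves $\|J\|\le\theta$.

*Step 3. Symmetry and solutions.* We have
$$(w_1T_1+w_2T_2)(t,y,z)=\big(h(t),\ Y(t,y),\ Y(-t,z)\big).$$
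This mapping commutes with $\sigma$, and the other steps are identities. The mappings $\sigma A_i\sigma$ therefore define a second system on $E$ with the same $T$.

Suppose that $(t,y,z)$ is fixed by $T_1$ and $T_2$. Then
$$y=\varepsilon v_1\chi(t)=\varepsilon v_2\chi(t),$$
so $y=\chi(t)=0$. Since $t=h(t)\ge-1+\delta$, this forces $t=-1+\delta$. Finally,
$$z=Y(1-\delta,z)=-\varepsilon^2(w_1v_1^2+w_2v_2^2)z,$$
so $z=0$. Conversely, $p=(-1+\delta,0,0)$ is fixed by both mappings. The two solution sets are thus $\{p\}$ and $\{\sigma p\}=\{-p\}$. Taking $\delta<\eta$ and $\varepsilon$ small completes the proof. ∎

**Corollary 4.2.** *Consider systems of $m\ge2$ variational inequalities on a common set, with or without $S$. Fix any positive weights and steps $\lambda_i=\kappa\beta_i$.*

1. *The method (1.2) always converges strongly to $P_\Theta x_0$ if and only if $\kappa\le2$.*
2. *Some $T$-based algorithm always does so if and only if $\kappa\le4$. In that case, (3.1) works for every $\gamma\in(0,1/2)$.*

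*Proof.* Here (H1) reduces to $\kappa\le2$, so the first assertion follows from Theorem 3.1. If $\kappa\le4$, then (H2) holds and all $\theta_i\le2$, so Theorem 3.2 applies. Theorem 4.1 excludes $\kappa>4$. ∎

**Remark 4.3.** Two cases are not settled here. For systems of variational inequalities in which (H2) fails and exactly one ratio exceeds $4$, we obtain false fixed points but do not decide whether $T$ determines $\Theta$. For nonproximal steps with $\kappa_i\ge4$, condition (H2) still gives $\operatorname{Fix}(T)=\Theta$, but we give no convergent iteration.
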